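# Identifying Causal Mediation Networks with Feedback under Arbitrarily Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Summary**. Randomizing a treatment does not remove confounding between mediators and outcomes. Multilevel data can correct for this confounding, but existing mediation methods need a known causal order and exclude feedback. We consider a linear network in which every participant has their own path coefficients and their own unrestricted error correlations. The graph is unknown, it may contain overlapping cycles, and the treatment may act directly on every node. We prove that one randomized binary treatment identifies the graph and the entire joint distribution of the coefficients, and hence of all direct and indirect effects. The coefficient distributions are nonparametric. We require that they vary independently, have light tails, keep the network stable, and allow each connection to be weak in some participants. With normal errors, three trials per participant suffice for a network of any size. The graph remains identified under bounded confounding between the coefficients themselves. In parametric submodels, a moment estimator selects the graph consistently and attains the parametric rate with a fixed number of trials.

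*Keywords*: Confounding; Feedback; Identifiability; Multilevel model; Random coefficients

## 1. Introduction

An experiment shows whether a treatment changes an outcome, and mediation analysis asks by which route. The usual answer fits structural equations (Baron and Kenny, 1986). Their coefficients are causal when no unmeasured variable affects both the mediator and the outcome. Randomization does not guarantee this, so the fit is commonly accompanied by a sensitivity analysis for the error correlation (Imai et al., 2010).

Zhao and Luo (2014; see also 2023) proposed to learn this correlation from multilevel data. In their functional magnetic resonance imaging (fMRI) experiment, each participant receives many randomized stimuli, and spontaneous brain activity confounds two regions. Their model has one mediator, a known direction, normal random coefficients, and one correlation $\delta$ shared by all participants. They regard a shared $\delta$ as a minimal assumption, and ask whether it could instead be a random effect. The application raises a larger question. Brain regions are numerous, their connections are often reciprocal, and the direction of influence is itself under study. Can such an experiment identify the whole network?

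Heterogeneity has been used against confounding when the causal order is known. Regressing treatment effects on the outcome against treatment effects on the mediators identifies mean slopes across sites (Reardon and Raudenbush, 2013), experiments (Wang et al., 2020) or subgroups (Fu, 2024). We borrow this passage to total effects. Random coefficient regression (Beran and Hall, 1992) then gives distributions as well as means. Sun and Ye (2023) use heteroscedasticity for a related purpose. The regression argument does not determine an order. It also fails under feedback, because the regressors then depend on the very slopes being estimated.

Feedback is an obstacle even without confounding. With constant coefficients, cyclic models need not be identified for normal or non-normal errors (Lacerda et al., 2008; Boushehrian et al., 2026). Positive results with confounding use several environments with different shift interventions (Rothenhäusler et al., 2015), or non-normal errors and a factor model for the confounders (arXiv:2511.12333). With random coefficients, Masten (2018) identifies slope distributions in simultaneous equations through excluded instruments, and Huang et al. (2019) treat acyclic, unconfounded systems with autoregressive coefficients. Closest in aim are Zhou et al. (2022), whose coefficients are functions of an exogenous covariate. They identify the graph for two variables, for acyclic graphs under further restrictions, and for disjoint cycles without confounding. They leave the multivariate case with both cycles and confounding open in their model.

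In this paper we resolve that case for multilevel experiments, without instruments or covariates. First, we prove global nonparametric identification of the graph and of the distribution of all coefficients. An explicit limit formula recovers the distribution of the connections. Second, we show that the error correlation need not be shared. In the model of Zhao and Luo, its distribution is identified when it is a random effect. Third, we show that the graph is identified under any finite bound on confounding between the coefficients. Fourth, we give consistent estimators, with parametric rates in parametric submodels.

Section 2 states the model, Section 3 gives the results, and Section 4 discusses their limits. Proofs and counterexamples are in the supplement.

## 2. Model

Participant $i=1,\ldots,N$ completes trials $t=1,\ldots,n$. In each trial we observe a binary treatment $Z_{it}$ and the responses $\mathbf Y_{it}\in\mathbb R^p$ of $p\ge2$ nodes. No node is designated in advance as a mediator or an outcome. We omit $i$ when discussing one participant.

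### 2.1. First-level model

The responses satisfy

$$\mathbf Y_t=\mathbf A Z_t+\mathbf B\mathbf Y_t+\mathbf E_t. \tag{1}$$

Here $\mathbf A\in\mathbb R^p$ and the $p\times p$ matrix $\mathbf B$, which has zero diagonal, are the participant's random coefficients. We write $\mathbf B_j$ for the $j$th row. The error $\mathbf E_t$ contains the baseline and the unmeasured confounders. The graph $\mathcal G$ has an edge $k\to j$ when $\mathbb P(B_{jk}\neq0)>0$.

The model of Zhao and Luo has $p=2$ and $B_{12}=0$. Their coefficients $(A,B,C)$ are our $(A_1,B_{21},A_2)$.

#### 2.1.1. Assumptions and causal interpretation

Call an edge a *feedback edge* if it lies on a directed cycle. Let $\bar B_{jk}=\operatorname{ess\,sup}|B_{jk}|$ for feedback edges, and let $\bar B_{jk}=0$ otherwise. We assume:

- (A1) Participants are independent and identically distributed (iid), and (1) is structural. The $Z_t$ are iid Bernoulli with known probability $q\in(0,1)$, and are independent of $(\mathbf A,\mathbf B,\mathbf E_1,\mathbf E_2,\ldots)$.
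- (A2) The matrix $\bar{\mathbf B}$ is finite and has spectral radius less than one.

Assumption (A2) is a stability condition, and it is vacuous for acyclic graphs. It makes every principal submatrix of $\mathbf I-\mathbf B$ invertible (Lemma A.1). The potential outcomes are therefore

$$\mathbf Y_t(z)=\mathbf Tz+\boldsymbol\xi_t,\qquad \mathbf T=(\mathbf I-\mathbf B)^{-1}\mathbf A,\qquad \boldsymbol\xi_t=(\mathbf I-\mathbf B)^{-1}\mathbf E_t. \tag{2}$$

The vector $\mathbf T$ holds the participant's total effects.

Choose any set of mediators, with complement $\mathcal C$, and any outcome $j\in\mathcal C$. Holding the mediators at their untreated values gives the natural direct and indirect effects

$$\mathrm{DE}=\{(\mathbf I-\mathbf B_{\mathcal{CC}})^{-1}\mathbf A_{\mathcal C}\}_j,\qquad \mathrm{IE}=T_j-\mathrm{DE}. \tag{3}$$

These effects, and all path-specific effects, are functions of $(\mathbf A,\mathbf B)$.

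We use either of two conditions on the errors:

- (E1) Given $(\mathbf A,\mathbf B,\boldsymbol\mu,\boldsymbol\Omega)$, the $\mathbf E_t$ are iid $\mathcal N(\boldsymbol\mu,\boldsymbol\Omega)$. The participant's $(\boldsymbol\mu,\boldsymbol\Omega)$ has an arbitrary distribution and may depend on $(\mathbf A,\mathbf B)$ in any way.
- (E2) The errors are arbitrary, except that $n^{-2}\sum_{t\le n}\|\mathbf E_t\|^2\to0$ in probability.

Neither condition restricts the correlations between nodes. Condition (E2) also permits non-normal and serially dependent errors.

### 2.2. Higher-level model

Call a continuously differentiable function *rapidly decreasing* if it and its derivative are $O(|u|^{-m})$ as $|u|\to\infty$, for every $m$. We assume:

- (A3) The $2p$ *blocks* $A_1,\ldots,A_p,\mathbf B_1,\ldots,\mathbf B_p$ are mutually independent.
- (A4) Every coefficient has a moment generating function that is finite on $\mathbb R$. Each $A_j$ has a positive, rapidly decreasing density $\pi_j$.
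- (A5) For each integer $m\geq0$ there is $K_m<\infty$ such that, for all $k\ne j$ and $\epsilon>0$,
$$\mathbb E\big[(1+\|\mathbf B_k\|)^m\,1\{|B_{kj}|\le2\epsilon\}\big]\le K_m\,\mathbb P(|B_{kj}|\le\epsilon).$$

Assumption (A3) is the counterpart of the diagonal random effects covariance of Zhao and Luo. The entries within a row of $\mathbf B$ may be dependent.

Assumption (A5) says that each connection is weak in a non-negligible share of participants. Given (A4), it holds for an entry with an atom at zero, which covers absent edges and edges present in only some participants. It holds for an entry that is independent of the rest of its row and has a continuous density, positive at zero. It also holds when the nonzero part of a row is nondegenerate multivariate normal, possibly truncated to a box around the origin.

In particular, the independent normal coefficients of Zhao and Luo satisfy (A2)–(A5). For their three-level design, one session per participant is enough.

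## 3. Method

We first determine what the trials reveal, and then recover the network from that information.

### 3.1. Identification in the first-level model

Define

$$\mathbf D_t=\frac{Z_t-q}{q(1-q)}\mathbf Y_t,\qquad \mathbf U=\mathbf Y_1-\frac{\mathbf Y_2+\mathbf Y_3}{2},\qquad \mathbf V=\frac{\sqrt3}{2}(\mathbf Y_2-\mathbf Y_3).$$

THEOREM 1. *Assume (A1) and (A2).*

*(a) Under (E1), the distribution of three trials determines the distribution of $\mathbf T$.*

*(b) Under (E2), $\bar{\mathbf D}=n^{-1}\sum_{t\le n}\mathbf D_t\to\mathbf T$ in probability as $n\to\infty$.*

*(c) If two coefficient distributions give the same distribution of $\mathbf T$, then, for suitable errors satisfying (E1), they give the same data distribution for every $n$.*

Thus, when confounding is unrestricted, identification depends entirely on whether the distribution of $(\mathbf I-\mathbf B)^{-1}\mathbf A$ determines that of $(\mathbf A,\mathbf B)$. A participant has $p$ total effects and up to $p^2$ coefficients.

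### 3.2. Identification in the two-level model

Under (A2)–(A4), $\mathbf T$ has a positive continuous density $f$. Let $\mathbf e_j$ be the $j$th unit vector. For $\mathbf y\in\mathbb R^p$ with $y_j=0$, define

$$L_j(\lambda,\mathbf y)=\int_{\mathbb R}e^{\lambda u}f(\mathbf y+u\mathbf e_j)\,du.$$

The following is our main result.

THEOREM 2. *Assume (A2)–(A5).*

*(a) For every node $j$ and every $\mathbf s\in\mathbb R^p$ with $s_j=0$,*

$$\mathbb E\exp(\mathbf B_j\mathbf s)=\lim_{\lambda\to\infty}\frac{L_j(\lambda,\mathbf s/\lambda)}{L_j(\lambda,\mathbf 0)}. \tag{4}$$

*(b) If two coefficient distributions satisfy (A2)–(A5), on the same or different graphs, and give the same distribution of $\mathbf T$, then they are equal.*

*Consequently, under (A1), the graph and the joint distribution of $(\mathbf A,\mathbf B)$ are identified from three trials under (E1), and as $n\to\infty$ under (E2).*

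The theorem has no exceptional parameter values and no faithfulness condition. It applies even to the complete graph, in which every node influences every other node.

Formula (4) has a causal reading. The weight $e^{\lambda u}$ selects participants with a very large response at node $j$. If the other nodes of such a participant barely respond, the edges leaving $j$ must be weak, so every loop through $j$ is effectively cut. In the limit, independence prevents this selection from biasing the edges entering $j$. Moving the other responses by $\mathbf s/\lambda$ then moves $T_j$ by $\mathbf B_j\mathbf s/\lambda$, and the weight turns this into the factor $\exp(\mathbf B_j\mathbf s)$.

Recovering the distribution of $\mathbf A$ takes a separate contraction argument, based on stability. None of (A3), (A4) and (A5) can simply be deleted; see Section B.

#### 3.2.1. A random error correlation

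Theorem 2 identifies the mediation effects of Zhao and Luo however their correlation $\delta$ varies across participants. The next result answers their question about treating $\delta$ as a random effect.

COROLLARY 1. *Assume (A1)–(A5) and (E1), with $p=2$ and $B_{12}=0$. Let $\boldsymbol\Omega$ be positive definite, with variances $\sigma_1^2,\sigma_2^2$ and correlation $\delta$. If $\boldsymbol\Omega$ is independent of $B_{21}$, then three trials identify the joint distribution of $(\sigma_1,\sigma_2,\delta)$.*

### 3.3. Confounding at the higher level

Unmeasured traits of a participant may affect several coefficients. We therefore consider a relaxation of (A3):

- (A3′) The joint distribution of the blocks has a density between $1/\Gamma$ and $\Gamma$ with respect to the product of their marginal distributions, for some unknown $\Gamma<\infty$.

This holds if the blocks are independent given a latent trait, and conditioning on the trait changes the density of each block by a factor bounded away from zero and infinity.

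THEOREM 3. *Under (A2), (A3′), (A4) and (A5), the distribution of $\mathbf T$ determines the graph, and the essential infimum and supremum of every $B_{jk}$. If a row $\mathbf B_j$ is known to be marginally normal, its mean and covariance are also determined.*

In contrast with a sensitivity analysis, the conclusion does not depend on the value of $\Gamma$.

### 3.4. Estimation and inference

Let $\hat F$ be the empirical distribution of $\bar{\mathbf D}_1,\ldots,\bar{\mathbf D}_N$, where $\bar{\mathbf D}_i$ is the average for participant $i$. Let $F_P$ be the distribution of $\mathbf T$ when the coefficients have distribution $P$.

THEOREM 4. *Assume (A1) and (E2). Let $\mathcal P$ be a weakly compact set of distributions satisfying (A2)–(A5) that contains the true $P_0$. Let $\hat P$ minimize the bounded Lipschitz distance between $\hat F$ and $F_P$ over $\mathcal P$. Then $\hat P\to P_0$ weakly in probability as $N,n\to\infty$, at any relative rate.*

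For parametric inference, take a list of candidate graphs, which may include all graphs. For each $\mathcal G$, let $P_{\boldsymbol\theta}$ be a minimal exponential family, with density proportional to $\exp(\boldsymbol\theta^\top\mathbf S)$ relative to a fixed measure. Each component of $\mathbf S$ is a polynomial in a single block. Let $\Theta_{\mathcal G}$ be a compact subset of the interior of the natural parameter space, and let $\Theta$ be the disjoint union of these sets. We assume:

- (A6) For each $\boldsymbol\theta\in\Theta_{\mathcal G}$, $P_{\boldsymbol\theta}$ has graph $\mathcal G$, satisfies (A2)–(A5), and has $\mathbb E_{\boldsymbol\theta}e^{\epsilon\|\mathbf T\|}<\infty$ for some $\epsilon>0$.

One example is the normal coefficient model of Zhao and Luo. Another, on any graph, has normal $A_j$ and normal rows truncated to fixed bounded boxes that satisfy (A2).

For $\nu=(j_1,\ldots,j_r)$, write $\mathbf x^\nu=x_{j_1}\cdots x_{j_r}$. Let $\mathbf m_d(\boldsymbol\theta)$ collect the moments $\mathbb E_{\boldsymbol\theta}\mathbf T^\nu$ of orders $1\le r\le d$.

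**Algorithm 1** Moment estimation of the graph and the coefficient distribution.

1. For each $\nu$, average $\prod_{t=1}^r(\mathbf D_t)_{j_t}$ over participants. Under (E1), one may instead average
$$\frac{1\{(Z_1,Z_2,Z_3)=(1,0,0)\}}{q(1-q)^2}\operatorname{Re}(\mathbf U+\mathrm i\mathbf V)^\nu.$$
2. Collect the averages in $\hat{\mathbf m}$, and minimize $\|\hat{\mathbf m}-\mathbf m_d(\boldsymbol\theta)\|$ over $\Theta$.
3. Return the minimizer $\hat{\boldsymbol\theta}$ and its graph $\hat{\mathcal G}$.

Cancelling normal noise by imaginary noise, here and in Theorem 1(a), is a device from measurement error models (Stefanski and Cook, 1995).

THEOREM 5. *Assume (A1) and (A6). There is a finite $d$, depending only on the parametric family, with the following property. Let the true $\boldsymbol\theta_0$ be interior to $\Theta_{\mathcal G_0}$, and let $\mathbb E\|\mathbf Y_t\|^{2d}<\infty$ for each $t$. Use the first statistic in Step 1 with $n\ge d$, or the second with $n\geq3$ under (E1). Then, as $N\to\infty$ with $n$ fixed, $\mathbb P(\hat{\mathcal G}=\mathcal G_0)\to1$ and*

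$$\sqrt N(\hat{\boldsymbol\theta}-\boldsymbol\theta_0)\xrightarrow{\mathcal D}\mathcal N\big(\mathbf 0,\ (\mathbf J^\top\mathbf J)^{-1}\mathbf J^\top\boldsymbol\Xi\,\mathbf J(\mathbf J^\top\mathbf J)^{-1}\big).$$

*Here $\boldsymbol\Xi$ is the covariance of one participant's statistics, and $\mathbf J$ is the Jacobian of $\mathbf m_d$ at $\boldsymbol\theta_0$, which has full column rank.*

Both the rank condition and global identification are proved rather than assumed. The population means of the effects (3) are smooth in $\boldsymbol\theta$, so the delta method applies to them.

## 4. Discussion

Variation between participants allows one randomized treatment to identify a linear network, including its feedback loops, with no model for the trial-level confounders. Theorem 2 also stands alone as a result about random coefficient simultaneous equations: the distribution of the solution of $\mathbf T=\mathbf A+\mathbf B\mathbf T$ determines the system without exclusion restrictions.

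The results have limits. The equations are linear, and the treatment does not affect the errors. An unmeasured node that responds to the treatment can violate (A3), and (A3′) does not cover correlated jointly normal blocks. Formula (4) is a form of identification at infinity (Chamberlain, 1986), and we claim no nonparametric rate. The order $d$ in Theorem 5 comes from compactness and is not explicit. We have not studied finite sample performance.

# Supplementary materials

## A Theory and proof

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model and on $\mathbf s$, but never on $\lambda$ or $v$. We write $\langle v\rangle=1+|v|$.

### A.1 Proof of Theorem 1

*Proof.* (a) Let $\boldsymbol\Sigma=(\mathbf I-\mathbf B)^{-1}\boldsymbol\Omega(\mathbf I-\mathbf B)^{-\top}$. Condition on $(Z_1,Z_2,Z_3)=(1,0,0)$, an event of positive probability that is independent of the coefficients and errors. Given $(\mathbf A,\mathbf B,\boldsymbol\mu,\boldsymbol\Omega)$, the vectors $\mathbf U$ and $\mathbf V$ are independent, with

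$$\mathbf U\sim\mathcal N(\mathbf T,3\boldsymbol\Sigma/2),\qquad\mathbf V\sim\mathcal N(\mathbf 0,3\boldsymbol\Sigma/2). \tag{A.1}$$

Fix $\boldsymbol\zeta\in\mathbb R^p$ and put $\Phi(z)=\mathbb E\exp(\mathrm i\boldsymbol\zeta^\top\mathbf T-3z\,\boldsymbol\zeta^\top\boldsymbol\Sigma\boldsymbol\zeta/4)$. This function is analytic for $\operatorname{Re}z>0$ and continuous for $\operatorname{Re}z\geq0$. For real $\tau$,

$$\mathbb E\exp\{\mathrm i\boldsymbol\zeta^\top(\mathbf U+\tau\mathbf V)\}=\Phi(1+\tau^2).$$

The data therefore determine $\Phi$ on $[1,\infty)$. By analytic continuation and continuity they determine $\Phi(0)$, which is the characteristic function of $\mathbf T$ at $\boldsymbol\zeta$.

(b) Given the coefficients and all errors, the $\mathbf D_t$ are independent with mean $\mathbf T$, by (2). The conditional mean of $\|\bar{\mathbf D}-\mathbf T\|^2$ is at most $Cn^{-2}\sum_{t\le n}(\|\mathbf T\|^2+\|\boldsymbol\xi_t\|^2)$. This tends to zero in probability, and the conditional Chebyshev inequality gives the claim.

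(c) In each model set $\mathbf E_t=(\mathbf I-\mathbf B)\boldsymbol\xi_t$, with iid standard normal $\boldsymbol\xi_t$ independent of the coefficients, and use (2). □

### A.2 Three lemmas

Let $\Delta=\det(\mathbf I-\mathbf B)$. Let $\Delta_j$ be the principal minor that omits row and column $j$.

**Lemma A.1.** *Under (A2), almost surely every principal minor of $\mathbf I-\mathbf B$ lies in $[c,C]$, and $|\Delta-\Delta_j|\le C\sum_{k\ne j}|B_{kj}|$.*

*Proof.* The off-diagonal factors in a nonzero term of the Leibniz expansion form disjoint directed cycles. Hence a principal minor equals $\det(\mathbf I-\mathbf b)$, where $\mathbf b$ is obtained from $\mathbf B$ by setting the non-feedback entries and the omitted columns to zero.

This matrix lies in the compact convex box $\{|b_{kl}|\le\bar B_{kl}\}$. Every matrix in the box has spectral radius at most that of $\bar{\mathbf B}$. The polynomial $\det(\mathbf I-\mathbf b)$ therefore has no zero on the box. It equals one at the origin, so it is positive, bounded away from zero, bounded above, and Lipschitz there. □

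By (A3) and a change of variables given $\mathbf B$,

$$f(\mathbf x)=\mathbb E\Big[\Delta\prod_{k=1}^p\pi_k(x_k-\mathbf B_k\mathbf x)\Big]. \tag{A.2}$$

This density is positive and continuous. Its value at every point is thus determined by the distribution of $\mathbf T$.

For the next two lemmas, assume (A2)–(A5). Fix $j$ and an integer $r$ with $2^r>K_0$, and put

$$w_k(v)=\mathbb P(|B_{kj}|\le1/\langle v\rangle),\qquad w(v)=\prod_{k\ne j}w_k(v).$$

Iterating (A5) with $m=0$ gives $\mathbb P(|B_{kj}|\le2^l\epsilon)\le K_0^l\,\mathbb P(|B_{kj}|\le\epsilon)$ for all $l\ge0$. In particular, $w(v)>0$ for all $v$.

**Lemma A.2.** *For $k\ne j$ and each integer $m\ge0$,*
$$\mathbb E\big[(1+\|\mathbf B_k\|)^m\langle B_{kj}v\rangle^{-r}\big]\le Cw_k(v).$$

*Proof.* We have

$$1+|B_{kj}|\langle v\rangle\le(1+\|\mathbf B_k\|)\langle B_{kj}v\rangle. \tag{A.3}$$

With $\epsilon=1/\langle v\rangle$, the expectation is therefore at most $\mathbb E[(1+\|\mathbf B_k\|)^{m+r}(1+|B_{kj}|/\epsilon)^{-r}]$. Also,

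$$(1+|b|/\epsilon)^{-r}\le\sum_{l\geq0}2^{-lr}\,1\{|b|\le2^{l+1}\epsilon\}.$$

By (A5), the expectation is at most $K_{m+r}\sum_{l\ge0}(2^{-r}K_0)^l\,w_k(v)$, and the series converges. □

Fix $\mathbf s$ with $s_j=0$. For $k\neq j$, let $\varphi_k$ be rapidly decreasing and put

$$h_k=(s_k-\mathbf B_k\mathbf s-B_{kj}\mathbf B_j\mathbf s)/\lambda.$$

For every $k$, let $g_k$ be a polynomial in $\mathbf B_k$. Define

$$
\begin{aligned}
H(v;\lambda,\mathbf s)&=\mathbb E\Big[g_je^{\mathbf B_j\mathbf s}\,\Delta\prod_{k\ne j}g_k\,\varphi_k(h_k-B_{kj}v)\Big],\\
H_0(v)&=\mathbb E\Big[\Delta_j\prod_{k\ne j}g_k\,\varphi_k(-B_{kj}v)\Big].
\end{aligned}
$$

We write $H^*$ and $H_0^*$ for the case in which all $\varphi_k=\pi_k$ and all $g_k=1$. The other cases are needed only for Theorem 5.

**Lemma A.3.** *For all $v$ and all $\lambda\geq1$, we have $|H_0(v)|\le Cw(v)$ and*

$$\big|H(v;\lambda,\mathbf s)-\mathbb E(g_je^{\mathbf B_j\mathbf s})H_0(v)\big|\le Cw(v)\big(\lambda^{-1}+\langle v\rangle^{-1}\big). \tag{A.4}$$

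*Moreover, $H_0^*(v)\geq cw(v)$ and $H^*(v;\lambda,\mathbf 0)\geq cw(v)$.*

*Proof.* Put $X=\prod_{k=1}^p(1+\|\mathbf B_k\|)$ and $\Pi=\prod_{k\ne j}\langle B_{kj}v\rangle^{-r}$. By independence of the rows, (A4) and Lemma A.2, for every $m$,

$$\mathbb E\big[(1+e^{\mathbf B_j\mathbf s})X^m\Pi\big]\le Cw(v). \tag{A.5}$$

Each $|g_k|$ is bounded by a constant times a power of $X$, so the bound on $H_0$ follows.

Next, $|h_k|\le CX/\lambda$. For $\tau\in[0,1]$ we have $\langle B_{kj}v\rangle\le\langle\tau h_k-B_{kj}v\rangle\langle h_k\rangle$. Hence both $|\varphi_k|$ and $|\varphi_k'|$ at the point $\tau h_k-B_{kj}v$ are at most $CX^r\langle B_{kj}v\rangle^{-r}$. The mean value theorem in $\tau$ gives, for some $m$,

$$\Big|\prod_{k\ne j}\varphi_k(h_k-B_{kj}v)-\prod_{k\ne j}\varphi_k(-B_{kj}v)\Big|\le C\lambda^{-1}X^m\Pi.$$

By (A.3), $|B_{kj}|\le X\langle B_{kj}v\rangle/\langle v\rangle$. Combining this with Lemma A.1 and $|\varphi_k(u)|\le C\langle u\rangle^{-r-1}$ gives

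$$|\Delta-\Delta_j|\prod_{k\ne j}|\varphi_k(-B_{kj}v)|\le C\langle v\rangle^{-1}X\,\Pi.$$

In $H$, first replace each $h_k$ by zero, and then replace $\Delta$ by $\Delta_j$. By (A.5), the total error is bounded as in (A.4). After these replacements, $\mathbf B_j$ appears only in $g_je^{\mathbf B_j\mathbf s}$, which factors out by independence. This proves (A.4).

For the lower bounds, recall that $\Delta,\Delta_j\geq c$, and that $h_k=0$ when $\mathbf s=\mathbf 0$. The claims follow from independence and
$$\mathbb E\pi_k(-B_{kj}v)\geq w_k(v)\min_{|u|\le1}\pi_k(u).\qquad □$$

### A.3 Proof of Theorem 2

*Proof.* (a) Insert (A.2) into $L_j(\lambda,\mathbf s/\lambda)$. Given $\mathbf B$, substitute $v=u-\mathbf B_j\mathbf s/\lambda$. The argument of $\pi_j$ becomes $v$, and that of $\pi_k$ becomes $h_k-B_{kj}v$ for $k\ne j$. By Tonelli's theorem,

$$L_j(\lambda,\mathbf s/\lambda)=\int e^{\lambda v}\pi_j(v)H^*(v;\lambda,\mathbf s)\,dv. \tag{A.6}$$

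Let $W(\lambda)=\int e^{\lambda v}\pi_j(v)w(v)\,dv$, which is finite by (A4). Let $Q_\lambda$ be the probability measure with density $e^{\lambda v}\pi_j(v)w(v)/W(\lambda)$.

For fixed $v_0$, positivity of $\pi_jw$ gives $W(\lambda)\geq ce^{\lambda(v_0+1)}$. Thus, for every polynomial $\alpha$,

$$\int_{v\le v_0}|\alpha(v)|\,Q_\lambda(dv)\le Ce^{-\lambda}\to0. \tag{A.7}$$

In particular, $\int\langle v\rangle^{-1}dQ_\lambda\to0$. Lemma A.3 now yields

$$\frac{L_j(\lambda,\mathbf s/\lambda)}{W(\lambda)}=\mathbb E(e^{\mathbf B_j\mathbf s})\int\frac{H_0^*}{w}\,dQ_\lambda+o(1).$$

The integral lies in $[c,C]$ and does not depend on $\mathbf s$. Dividing by the same expression at $\mathbf s=\mathbf 0$ proves (4).

(b) Consider two models with the same distribution of $\mathbf T$. By (a), each row has the same distribution in both. By (A3), so does $\mathbf B$. The models therefore share $\mathcal G$ and $\bar{\mathbf B}$.

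It remains to compare their densities $\pi_k$ and $\tilde\pi_k$. Put

$$\rho_k=\pi_k/\pi_k(0),\qquad\tilde\rho_k=\tilde\pi_k/\tilde\pi_k(0),\qquad\psi_k=\log(\rho_k/\tilde\rho_k).$$

Each $\psi_k$ is continuously differentiable, with $\psi_k(0)=0$.

Fix $k$, and let $\mathcal U$ consist of $k$ and its ancestors. No edge enters $\mathcal U$ from outside, so $\mathbf T_{\mathcal U}=(\mathbf I-\mathbf B_{\mathcal{UU}})^{-1}\mathbf A_{\mathcal U}$. Its continuous density $f_{\mathcal U}$ is common to the two models and has the form (A.2). With $\Delta^{\mathcal U}=\det(\mathbf I-\mathbf B_{\mathcal{UU}})>0$,

$$\frac{f_{\mathcal U}(u\mathbf e_k)}{f_{\mathcal U}(\mathbf 0)}=\rho_k(u)\,\frac{\mathbb E\big[\Delta^{\mathcal U}\prod_{l\in\mathcal U\setminus\{k\}}\rho_l(-B_{lk}u)\big]}{\mathbb E\Delta^{\mathcal U}}.$$

The same identity holds with $\tilde\rho$ in place of $\rho$. Equating the two shows that $e^{-\psi_k(u)}$ is a weighted average, with positive weights, of

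$$\exp\Big\{\sum_{l\in\mathcal U\setminus\{k\}}\psi_l(-B_{lk}u)\Big\}.$$

An edge from $k$ to one of its ancestors is a feedback edge. Hence $|B_{lk}|\le\bar B_{lk}$ for $l\in\mathcal U$, and

$$|\psi_k(u)|\le\sum_{l=1}^p\ \sup_{|u'|\le\bar B_{lk}|u|}|\psi_l(u')|. \tag{A.8}$$

By (A2), $\boldsymbol\omega=\sum_{m\geq0}\bar{\mathbf B}^m\mathbf 1$ is finite and positive. It satisfies $\bar{\mathbf B}\boldsymbol\omega=\boldsymbol\omega-\mathbf 1$, so $\bar B_{lk}\omega_k\le\omega_l$. For $R>0$, let

$$\ell_k=\sup_{0<|u|\le R\omega_k}|\psi_k(u)/u|<\infty.$$

Then (A.8) gives $\ell_k\le\sum_l\ell_l\bar B_{lk}$. Multiplying by $\omega_k$ and summing over $k$,

$$\sum_k\ell_k\omega_k\le\sum_l\ell_l(\omega_l-1).$$

Hence every $\ell_k$ is zero. Since $R$ is arbitrary, $\rho_k=\tilde\rho_k$. Both densities integrate to one, so $\pi_k=\tilde\pi_k$. Assumption (A3) completes (b), and Theorem 1 gives the final statement. □

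### A.4 Proof of Corollary 1

*Proof.* Condition on $(Z_1,Z_2,Z_3)=(0,0,0)$. Two orthonormal contrasts of the three trials are conditionally iid $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. Their joint characteristic function at $(\boldsymbol\zeta_1,\boldsymbol\zeta_2)$ is

$$\mathbb E\exp\big[-\operatorname{tr}\{\boldsymbol\Sigma(\boldsymbol\zeta_1\boldsymbol\zeta_1^\top+\boldsymbol\zeta_2\boldsymbol\zeta_2^\top)\}/2\big].$$

This gives the Laplace transform of $\boldsymbol\Sigma$ at every positive semidefinite $2\times2$ matrix, and hence its distribution. Direct calculation gives

$$(\Sigma_{11},\ \det\boldsymbol\Sigma,\ \Sigma_{12}/\Sigma_{11})=(\sigma_1^2,\ \det\boldsymbol\Omega,\ \delta\sigma_2/\sigma_1)+(0,0,B_{21}).$$

The two terms on the right are independent. The characteristic function of $B_{21}$ is identified by Theorem 2. It is entire by (A4), so its real zeros are isolated. Division and continuity then identify the characteristic function of the first term, which is a one-to-one function of $\boldsymbol\Omega$. □

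### A.5 Proof of Theorem 3

*Proof.* Take two models, with constants $\Gamma$ and $\tilde\Gamma$, that give the same distribution of $\mathbf T$. Replace each by the product of its block marginals. Assumptions (A2), (A4) and (A5) concern only these marginals, so Theorem 2 applies to both products.

Let $f^0$ and $\tilde f^0$ be the densities of $\mathbf T$ under the products. By (A3′), $|\log(f^0/\tilde f^0)|\le\log(\Gamma\tilde\Gamma)$ almost everywhere, and hence everywhere by continuity. Formula (4) gives

$$\big|\log\mathbb Ee^{\mathbf B_j\mathbf s}-\log\mathbb Ee^{\tilde{\mathbf B}_j\mathbf s}\big|\le2\log(\Gamma\tilde\Gamma)\quad\text{for all }\mathbf s.$$

Take $\mathbf s=\tau\mathbf e_k$, divide by $|\tau|$, and let $\tau\to\pm\infty$. This shows that $B_{jk}$ and $\tilde B_{jk}$ have the same essential supremum and infimum. An edge is absent exactly when both are zero.

For normal rows, the difference of logarithms is a bounded polynomial that vanishes at the origin. It is therefore zero. □

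### A.6 Proof of Theorem 4

*Proof.* The map $P\mapsto F_P$ is weakly continuous on $\mathcal P$ by the continuous mapping theorem, since $\Delta\neq0$ almost surely. It is injective by Theorem 2. As $\mathcal P$ is compact, its inverse is continuous.

The bounded Lipschitz distance from $\hat F$ to the empirical distribution of $\mathbf T_1,\ldots,\mathbf T_N$ is at most $N^{-1}\sum_i\min(2,\|\bar{\mathbf D}_i-\mathbf T_i\|)$. The mean of this bound tends to zero by Theorem 1(b). The empirical distribution of the $\mathbf T_i$ converges to $F_{P_0}$, so $\hat F\to F_{P_0}$ in probability. The distance from $F_{\hat P}$ to $F_{P_0}$ is at most twice that from $\hat F$ to $F_{P_0}$, and the result follows. □

### A.7 Proof of Theorem 5

The moments are smooth near each $\boldsymbol\theta\in\Theta$, because $\mathbb E_{\boldsymbol\theta}[|\mathbf T^\nu|e^{\epsilon\|\mathbf S\|}]<\infty$ for small $\epsilon$, by the Cauchy–Schwarz inequality. Their derivatives in a direction $\mathbf b$ are $\mathbb E_{\boldsymbol\theta}[\eta\mathbf T^\nu]$, where

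$$\eta=\mathbf b^\top(\mathbf S-\mathbb E_{\boldsymbol\theta}\mathbf S)=\sum_k\alpha_k(A_k)+\sum_k\beta_k(\mathbf B_k)$$

for polynomials $\alpha_k$ and $\beta_k$ of mean zero.

**Lemma A.4.** *If $\mathbb E_{\boldsymbol\theta}[\eta\mathbf T^\nu]=0$ for every $\nu$, then $\mathbf b=\mathbf 0$.*

*Proof.* By (A6), $\boldsymbol\zeta\mapsto\mathbb E[\eta e^{\mathrm i\boldsymbol\zeta^\top\mathbf T}]$ is analytic in a complex neighbourhood of $\mathbb R^p$. It vanishes at the origin together with all its derivatives, so it is zero. The signed measure $\mathbb E[\eta\,1\{\mathbf T\in\cdot\}]$ is therefore zero. Its continuous density

$$\mathbb E\Big[\Delta\sum_k\{\alpha_k(x_k-\mathbf B_k\mathbf x)+\beta_k(\mathbf B_k)\}\prod_l\pi_l(x_l-\mathbf B_l\mathbf x)\Big]$$

then vanishes everywhere. Fix $j$, apply the transformation used in (A.6), and divide by $W(\lambda)$. This gives

$$0=\int\frac1w\Big\{\alpha_jH^*+\sum_{k\ne j}H^{\alpha,k}+\sum_kH^{\beta,k}\Big\}\,dQ_\lambda. \tag{A.9}$$

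Here $H^{\alpha,k}$ is obtained from $H^*$ by taking $\varphi_k=\alpha_k\pi_k$, and $H^{\beta,k}$ by taking $g_k=\beta_k$. Assumption (A4) justifies Fubini's theorem.

Set $\mathbf s=\mathbf 0$. By Lemma A.3, the two sums contribute $O(1)$, and $H^*/w\in[c,C]$. If $\alpha_j$ were nonconstant, it would tend to $+\infty$ or $-\infty$ as $v\to+\infty$. By (A.7), the first term would then diverge. Thus $\alpha_j$ is constant, and it is zero because its mean is zero. This holds for every $j$.

For general $\mathbf s$, equations (A.9) and (A.4) now give

$$0=\mathbb E(\beta_je^{\mathbf B_j\mathbf s})\int\frac{H_0^*}{w}\,dQ_\lambda+\mathbb E(e^{\mathbf B_j\mathbf s})\,\kappa(\lambda)+o(1),$$

where $\kappa(\lambda)=\sum_{k\ne j}\int(H_0^{\beta,k}/w)\,dQ_\lambda$ does not depend on $\mathbf s$. Since $\mathbb E\beta_j=0$, the case $\mathbf s=\mathbf 0$ shows that $\kappa(\lambda)\to0$.

The first integral is at least $c$, so $\mathbb E(\beta_je^{\mathbf B_j\mathbf s})=0$ for all $\mathbf s$. By uniqueness of Laplace transforms, $\beta_j=0$ almost surely. Thus $\eta=0$, and minimality gives $\mathbf b=\mathbf 0$. □

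*Proof of Theorem 5.* For each graph, consider the pairs $(\boldsymbol\theta,\mathbf b)$, with $\|\mathbf b\|=1$, at which the directional derivative of $\mathbf m_d$ vanishes. These compact sets decrease with $d$, and their intersection is empty by Lemma A.4. Hence, for some $d_0$, the Jacobian of $\mathbf m_{d_0}$ has full column rank throughout $\Theta$.

Each $\boldsymbol\theta$ thus has an open neighbourhood $O_{\boldsymbol\theta}$ on which $\mathbf m_{d_0}$ is injective. Put $O=\bigcup_{\boldsymbol\theta}O_{\boldsymbol\theta}\times O_{\boldsymbol\theta}$. The sets

$$\{(\boldsymbol\theta,\boldsymbol\theta')\in\Theta^2\setminus O:\ \mathbf m_d(\boldsymbol\theta)=\mathbf m_d(\boldsymbol\theta')\}$$

are compact and decreasing. By (A6), the moments determine the distribution of $\mathbf T$. By Theorem 2 and minimality, that distribution determines $\boldsymbol\theta$. The sets therefore have empty intersection, so one of them, with $d\geq d_0$, is empty. For this $d$, $\mathbf m_d$ is injective on $\Theta$ and has a full-rank Jacobian.

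Both statistics in Algorithm 1 are unbiased for $\mathbb E\mathbf T^\nu$. For the first, the $\mathbf D_t$ are conditionally independent with mean $\mathbf T$. For the second, (A.1) shows that $\exp\{\boldsymbol\zeta^\top(\mathbf U+\mathrm i\mathbf V)\}$ has conditional mean $\exp(\boldsymbol\zeta^\top\mathbf T)$, and we differentiate at $\boldsymbol\zeta=\mathbf 0$. Both have finite variance by Hölder's inequality. Therefore

$$\sqrt N\{\hat{\mathbf m}-\mathbf m_d(\boldsymbol\theta_0)\}\xrightarrow{\mathcal D}\mathcal N(\mathbf 0,\boldsymbol\Xi).$$

We have $\|\mathbf m_d(\hat{\boldsymbol\theta})-\mathbf m_d(\boldsymbol\theta_0)\|\le2\|\hat{\mathbf m}-\mathbf m_d(\boldsymbol\theta_0)\|$. Injectivity and compactness give $\hat{\boldsymbol\theta}\to\boldsymbol\theta_0$ in probability in the disjoint union $\Theta$, which includes consistency of $\hat{\mathcal G}$. The rank condition then gives $\hat{\boldsymbol\theta}-\boldsymbol\theta_0=O_p(N^{-1/2})$. Expanding the first-order condition at the interior minimizer yields

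$$\hat{\boldsymbol\theta}-\boldsymbol\theta_0=(\mathbf J^\top\mathbf J)^{-1}\mathbf J^\top\{\hat{\mathbf m}-\mathbf m_d(\boldsymbol\theta_0)\}+o_p(N^{-1/2}).\qquad □$$

## B Examples of non-identifiability

Each example has $p=2$ and $B_{12}=0$, so that $\mathbf T=(A_1,A_2+B_{21}A_1)$. Each satisfies all but one of (A2)–(A5).

1. *Without (A3).* Let $A_1$ and $G$ be standard normal and let $B_{21}$ be uniform on $(0,1/2)$, all independent. Put $A_2=(1-B_{21}^2)^{1/2}G$. Given $B_{21}$, $\mathbf T$ is bivariate normal with standard margins and correlation $B_{21}$.

2. *Without (A4).* Let $G_1,G_2,G_3$ be iid standard exponential. Put $A_1=G_1+G_2$, $B_{21}=G_1/(G_1+G_2)$ and $A_2=G_3$. These coefficients are independent, $B_{21}$ is uniform on $(0,1)$, and $\mathbf T=(G_1+G_2,G_1+G_3)$. This is the beta–gamma construction of Lewis et al. (1989).

3. *Without (A5).* Take independent $A_1\sim\mathcal N(0,1)$, $A_2\sim\mathcal N(0,3/4)$, and $B_{21}$ equal to $1/2$ or $-1/2$ with probabilities $2/3$ and $1/3$. Again $\mathbf T$ is conditionally bivariate normal with standard margins.

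In each case $(T_1,T_2)$ and $(T_2,T_1)$ have the same distribution. Exchanging the node labels therefore reverses the edge and changes $\mathbb EB_{21}$ from a positive number to zero, while preserving the distribution of $\mathbf T$. By Theorem 1(c), there are errors for which no number of trials distinguishes the two models.
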